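# A SHORT PROOF OF THE CONVERGENCE THEOREMS FOR NON-LOCAL MEANS

Claude

*Autonomous unpublished manuscript*

**Keywords:** Gaussian Noise, Non-Local Means Filter, Rate of Convergence, Central Limit Theorem.

**Abstract:** We give a short proof of the theorem of Hu, Li and Liu on the almost sure convergence rate of the Non-Local Means Filter. As in their work, the noise is white and Gaussian, the mean runs over patches with the same law as the reference patch, and the weights ignore the central pixels. The proof uses Markov's and Jensen's inequalities and the first Borel–Cantelli lemma, and needs no law of large numbers. For $n$ patches it gives the rate $O(\sqrt{\log n/n})$, which improves the known $o(n^{-1/2+\varepsilon})$. We then prove their central limit theorem directly. Stationarity is weakened to the existence of limiting overlap frequencies, and the limiting variances are shown to be at least that of the noise.

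## 1 INTRODUCTION

The purpose of this paper is to derive from first principles the convergence rate stated in (Hu et al., 2012) for the Non-Local Means Filter (NL-means) of (Buades et al., 2005).

We begin with the noise model. Since the number of patches will tend to infinity, pixels are indexed by $\mathbb Z^2$. One observes
$$v(k)=u(k)+\eta(k),$$
where the original image $u$ is deterministic and the $\eta(k)$ are independent with law $N(0,\sigma^2)$, $\sigma>0$.

NL-means estimates $u(i)$ by a mean of observed values, weighted by the resemblance of the surrounding patches. Its consistency along similar patches is the similarity principle of (Li et al., 2011). An almost sure rate and a central limit theorem were announced in (Hu et al., 2012) and proved in (Hu et al., 2016). Mean squared errors, under various regularity assumptions on $u$, are studied in (Arias-Castro et al., 2012; Jin et al., 2012; Maleki et al., 2012).

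The difficulty is that the weights are random. They all involve the reference patch, and they involve the values being averaged. The only proof of the rate that we know, that of (Hu et al., 2016), starts from the Marcinkiewicz–Zygmund strong law. It extends this law to $l$-dependent sequences, and then to ratios of sums. It next freezes the reference patch, restores it by Fubini's theorem, and compares the ratios with and without the terms near that patch.

In this paper (cf. Section 3) two observations replace this chain of results.

- On each residue class of pixels modulo the patch size, the numerator is *exactly Gaussian* given the noise outside the class.
- The denominator only needs a lower bound. *Jensen's inequality* reduces this to an upper bound on sums of squares of independent noise values, however the patches overlap.

The theorems are stated in Section 2, and the central limit theorem is proved in Section 4.

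The tools themselves are classical. Splitting a dependent sum into classes appears in (Hoeffding, 1963; Janson, 2004). It is used for $l$-dependent sequences in (Li et al., 2011; Hu et al., 2016) and, as we recall, on sublattices in (Arias-Castro et al., 2012). The closest precedent for our conditioning is (Jin et al., 2012), where the filter is modified so that the weights and the averaged values come from opposite colors of a checkerboard. Here the estimator of (Hu et al., 2012) is left unchanged.

## 2 CONVERGENCE THEOREMS

Fix a pixel $i$ and an odd patch size $d\ge3$. Write $|\cdot|$ for the maximum norm on $\mathbb Z^2$, and put
$$H=\{h\in\mathbb Z^2:0<|h|\le (d-1)/2\},\qquad \mathcal N_j^0=j+H,\qquad \mathcal N_j=\mathcal N_j^0\cup\{j\}.$$
The patch $v(\mathcal N_j)$ is the vector $(v(j+h))_{h\in H\cup\{0\}}$, and $v(\mathcal N_j^0)$ is the same vector without its center. The weights of (Hu et al., 2012) are
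$$w^0(i,j)=e^{-\|v(\mathcal N_i^0)-v(\mathcal N_j^0)\|_a^2/(2\sigma_r^2)}=\exp\Big(-\sum_{h\in H}\alpha_h\big(v(i+h)-v(j+h)\big)^2\Big).$$
Here $\alpha_h=a(i,i+h)/(2\sigma_r^2\sum_k a(i,k))$, for a fixed positive kernel $a$ on the window and a parameter $\sigma_r>0$. We use only that the $\alpha_h$ are nonnegative constants.

**Definition 2.1** (Hu et al., 2012). A patch is *similar* to $v(\mathcal N_i)$ when it is equal to $v(\mathcal N_i)$ in law. The set of centers of such patches is denoted by $I_i$.

Let $J_n\subset I_i$ be deterministic sets of cardinality $n$, where $n$ runs through an infinite set of integers $\ge2$. Define
$$v_n^0(i)=\frac{\sum_{j\in J_n}w^0(i,j)\,v(j)}{\sum_{j\in J_n}w^0(i,j)}.$$
The limit "$|I_i|\to\infty$" of (Hu et al., 2012, 2016) is the case where $J_n$ consists of the first $n$ points in an enumeration of $I_i$. One may also take the points of $I_i$ in a growing domain. We do not require the $J_n$ to be nested.

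The main result contains Theorem 2.1 of (Hu et al., 2012).

**Theorem 2.1.** *For every such sequence $(J_n)$, almost surely,*
$$v_n^0(i)-u(i)=O\Big(\sqrt{\frac{\log n}{n}}\Big).\tag{1}$$
*In particular, almost surely, $v_n^0(i)-u(i)=o(n^{-(1/2-\varepsilon)})$ for all $\varepsilon\in(0,\frac12]$.*

The second result contains their Theorem 2.2.

**Theorem 2.2.** *Suppose that for each $h\in H$ the limit*
$$\rho_h=\lim_{n\to\infty}\frac1n\,\#\{j\in J_n:j+h\in J_n\}\tag{2}$$
*exists. This holds in particular if $J_n=\{j_1,\dots,j_n\}$ and $(v(\mathcal N_{j_k}))_{k\ge1}$ is a stationary sequence. Then $\sqrt n\,(v_n^0(i)-u(i))$ converges in distribution to a law with density*
$$f(t)=\int_{\mathbb R^H}\frac{1}{\sqrt{2\pi}\,c_x}\,e^{-t^2/(2c_x^2)}\,\nu(dx),$$
*where $\nu$ is the law of $v(\mathcal N_i^0)$ and $c_x\ge\sigma>0$.*

Condition (2) also holds for growing squares in a constant image, with all $\rho_h=1$.

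## 3 PROOF OF THE ALMOST SURE RATE

**Proof of Theorem 2.1.** Similar patches have equal means, so $u(j+h)=u(i+h)$ for $j\in I_i$ and $h\in H\cup\{0\}$. Hence $v_n^0(i)-u(i)=A_n/B_n$, where
$$A_n=\sum_{j\in J_n}w_j\,\eta(j),\qquad B_n=\sum_{j\in J_n}w_j,\qquad w_j=e^{-\sum_{h\in H}\alpha_h(\eta(i+h)-\eta(j+h))^2}\in(0,1].$$

*The numerator.* Let $J_n^*=\{j\in J_n:|j-i|\ge d\}$. The other points contribute at most $R=\sum_{|k-i|<d}|\eta(k)|$ to $|A_n|$. Split $J_n^*$ into its $d^2$ residue classes modulo $d\mathbb Z^2$, and let $C$ be one of them.

The points of $C$ are at distance at least $d$ from $i$ and from each other. So the weights $w_j$, $j\in C$, depend only on the noise outside $C$. Given that noise, $\sum_{j\in C}w_j\eta(j)$ is centered Gaussian with variance $\sigma^2\sum_{j\in C}w_j^2\le\sigma^2n$. By the bound $\mathbb P(|Z|>t)\le2e^{-t^2/2}$ for $Z\sim N(0,1)$, its modulus exceeds $2\sigma\sqrt{n\log n}$ with probability at most $2n^{-2}$. Therefore, outside an event of probability at most $2d^2n^{-2}$,
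$$|A_n|\le R+2d^2\sigma\sqrt{n\log n}.\tag{3}$$

*The denominator.* For fixed $h\in H$, the $n$ variables $\eta(j+h)$, $j\in J_n$, are independent. Since $\mathbb Ee^{Z^2/4}=\sqrt2$, Markov's inequality gives
$$\mathbb P\Big(\sum_{j\in J_n}\eta(j+h)^2>4\sigma^2n\Big)\le(\sqrt2/e)^n.$$
Put $K=\sum_{h\in H}\alpha_h\,(2\eta(i+h)^2+8\sigma^2)$. By Jensen's inequality and $(a-b)^2\le2a^2+2b^2$, outside an event of probability at most $d^2(\sqrt2/e)^n$,
$$\frac{B_n}{n}\ge\exp\Big(-\sum_{h\in H}\frac{\alpha_h}{n}\sum_{j\in J_n}\big(\eta(i+h)-\eta(j+h)\big)^2\Big)\ge e^{-K}.\tag{4}$$

Both exceptional probabilities are summable in $n$. By the Borel–Cantelli lemma, almost surely (3) and (4) hold for all large $n$, and then
$$|v_n^0(i)-u(i)|\le e^K\Big(\frac Rn+2d^2\sigma\sqrt{\frac{\log n}{n}}\Big).$$
As $K$ and $R$ are finite and do not depend on $n$, this proves (1). ∎

**Remark 3.1.** For arbitrary sequences $(J_n)$, the rate (1) is optimal. If $I_i$ is infinite, choose disjoint sets $J_2,J_3,\dots$ such that all points of their union are at distance at least $d$ from $i$ and from each other. Given the noise outside this union, the errors are independent centered Gaussians with variances $\sigma^2\sum_{j\in J_n}w_j^2/B_n^2\ge\sigma^2/n$. Since $\sum_n\mathbb P(|Z|>\sqrt{\log n})=\infty$, almost surely their moduli exceed $\sigma\sqrt{\log n/n}$ infinitely often. We do not claim optimality for nested sets.

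**Remark 3.2.** The proof never orders the patches, which avoids a delicate point. The arXiv version of (Hu et al., 2016) treats the enumerated patches as an $l$-dependent sequence. For a constant image, no enumeration of all the patches has this property. Indeed, adjacent pixels would have indices at most $l$ apart, so the $r^2$ pixels of an $r\times r$ square would have indices at most $2lr$ apart, which is impossible for large $r$. That argument can be repaired by splitting modulo $d\mathbb Z^2$.

## 4 PROOF OF THE CENTRAL LIMIT THEOREM

As in (Hu et al., 2016), we condition on the reference patch. Those authors then invoke the central limit theorem for stationary $l$-dependent sequences. In its place we use one Gaussian integration by parts. This way of obtaining a differential equation for a characteristic function comes from (Stein, 1972; Tikhomirov, 1980). Its Gaussian form is found in (Nualart and Ortiz-Latorre, 2008; Nourdin and Nualart, 2010). No result of these papers is assumed.

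**Proof of Theorem 2.2.**

*Stationarity implies (2).* If no two of the $j_k$ differ by $h$, then $\rho_h=0$. Otherwise $j_{k+p}=j_k+h$ for some $k$ and some integer $p$. The identity $v(j_{k+p})=v(j_k+h)$ relates a coordinate of patch $k+p$ to a coordinate of patch $k$. By stationarity it holds almost surely for every $k>|p|$. Distinct pixels almost surely have different values, so $j_{k+p}=j_k+h$ for all these $k$, and $\rho_h=1$.

*Conditioning.* Keep the notation of Section 3, fix $x\in\mathbb R^H$, and let $\mathbb P_x$ be the law given $v(\mathcal N_i^0)=x$. The noise outside $\mathcal N_i^0$ keeps its distribution. For $j\in J_n^*$, the window $\mathcal N_j$ avoids $\mathcal N_i$, and $w_j=g_x(\eta(\mathcal N_j^0))$ for a single smooth function $g_x$ with values in $(0,1]$ and bounded gradient. In particular $m=\mathbb E_xw_j>0$ does not depend on $j\in J_n^*$.

Suppose each $Y_j$ is a function of the noise at distance less than $d$ from $j$, and $\mathbb E_xY_j^2\le M$. Then $Y_j$ and $Y_k$ are independent when $|j-k|\ge2d$, so
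$$\operatorname{Var}_x\Big(\frac1n\sum_{j\in J_n^*}Y_j\Big)\le\frac{16d^2M}{n}.\tag{5}$$
Taking $Y_j=w_j$ shows that $B_n/n\to m$ in $\mathbb P_x$-probability, since $J_n\setminus J_n^*$ has bounded size. Also, $A_n/\sqrt n$ differs by at most $R/\sqrt n$ from
$$S_n=\frac1{\sqrt n}\sum_{j\in J_n^*}w_j\,\eta(j).$$
It remains to find the limit law of $S_n$. Put $s_n=(\mathbb E_xS_n^2)^{1/2}$.

*Normal approximation.* Write $\partial_j=\partial/\partial\eta(j)$. For $j\in J_n^*$ and smooth $F$ such that $F$ and $\partial_jF$ have polynomial growth, integration by parts gives $\mathbb E_x[\eta(j)F]=\sigma^2\mathbb E_x[\partial_jF]$. Take $F=w_j\psi(S_n)$, with $\psi(s)=s$ or $\psi(s)=e^{\mathrm its}$ (here $\mathrm i^2=-1$). Use $\partial_jw_j=0$ and sum over $j$ to get
$$\mathbb E_x[S_n\psi(S_n)]=\mathbb E_x[\Gamma_n\psi'(S_n)],\qquad \Gamma_n=\frac{\sigma^2}{n}\sum_{j\in J_n^*}w_j\Big(w_j+\sum_{k\in J_n^*\cap\mathcal N_j^0}\eta(k)\,\partial_jw_k\Big).$$
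The $j$-th summand of $\Gamma_n$ involves only noise within distance $d-1$ of $j$, and its second moment is bounded uniformly in $j$ and $n$. By (5), $\delta_n=(\operatorname{Var}_x\Gamma_n)^{1/2}\to0$.

The first choice of $\psi$ gives $\mathbb E_x\Gamma_n=s_n^2$. The second shows that $\varphi_n(t)=\mathbb E_xe^{\mathrm itS_n}$ satisfies $\varphi_n'(t)=-t\,\mathbb E_x[\Gamma_ne^{\mathrm itS_n}]$. Hence
$$|\varphi_n'(t)+ts_n^2\varphi_n(t)|\le|t|\,\delta_n.$$
Integrating the derivative of $e^{s_n^2t^2/2}\varphi_n(t)$ from $0$ to $t$, we obtain
$$|\varphi_n(t)-e^{-s_n^2t^2/2}|\le t^2\delta_n/2\to0.\tag{6}$$

*The variance.* Let $j,k\in J_n^*$. If $k\notin\mathcal N_j$, then $\mathbb E_x[w_j\eta(j)w_k\eta(k)]=0$, because $\eta(j)$ is independent of the other three factors. If $k=j+h$ with $h\in H\cup\{0\}$, this expectation is a number $\gamma_h(x)$ that does not depend on $j$ or $n$. By (2),
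$$s_n\to s:=\Big(\gamma_0(x)+\sum_{h\in H}\rho_h\gamma_h(x)\Big)^{1/2}.$$

To bound $s$ from below, let $T_n=n^{-1/2}\sum_{k\in J_n^*}\eta(k)$. Since $w_j$ does not involve $\eta(j)$, the expectation $\mathbb E_x[w_j\eta(j)\eta(k)]$ equals $\sigma^2m$ if $k=j$, and $0$ otherwise. Thus $\mathbb E_x[S_nT_n]\to\sigma^2m$, while $\mathbb E_xT_n^2\le\sigma^2$. The Cauchy–Schwarz inequality gives $s\ge\sigma m$.

*Conclusion.* By (6) and Lévy's continuity theorem, $S_n\to N(0,s^2)$ in distribution under $\mathbb P_x$. By Slutsky's lemma, $\sqrt nA_n/B_n\to N(0,c_x^2)$ with $c_x=s/m\ge\sigma$. The function $x\mapsto c_x$ is measurable, being the pointwise limit of $s_n/m$. Bounded convergence now gives
$$\mathbb P\big(\sqrt n\,(v_n^0(i)-u(i))\le t\big)\to\int\mathbb P(c_xZ\le t)\,\nu(dx)=\int_{-\infty}^tf(y)\,dy.\qquad∎$$

## 5 CONCLUSIONS

The almost sure rate of NL-means along similar patches follows from a Gaussian tail bound for the numerator and Jensen's inequality for the denominator. This argument replaces the factor $n^\varepsilon$ by $\sqrt{\log n}$ and allows any arrangement of the patches. The central limit theorem follows from one integration by parts whenever the overlap frequencies converge.

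Both proofs use the Gaussian law of the noise, which is a hypothesis of the original theorems. The general results of (Hu et al., 2016) on random weighted means under moment conditions are neither used nor reproved here.
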